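# Finite-Gain Fixed-Time Observers and Controllers of Optimal Smoothness for Linear and Lipschitz Triangular Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional-power observers and controllers obtain finite-time convergence from an infinite gain at the origin, which also makes them chatter. This paper removes the infinite gain and determines how smooth a finite-time design can be. We consider observable or controllable linear systems and globally Lipschitz triangular systems. To any linear gain that stabilizes the error exponentially, uniformly over the class, we add a continuous time-invariant correction with one scalar state and with $L^p$ gain at most a prescribed $\varepsilon$. Without noise or unmodeled disturbances, the estimation or tracking error then vanishes after a time $O(\log(1/\varepsilon))$ from every initial state, while the added state decays exponentially. The loop keeps linear noise and disturbance gains, and it still converges exponentially to zero under small delays and explicit Euler discretization. The correction is $C^\infty$ outside a sequence of points, and it can be given any concave modulus of continuity $\omega$ with $\int_0^1dr/\omega(r)<\infty$. If this integral diverges, no finite-dimensional design of modulus $\omega$ is exact in finite time from an open set of initial states. The added state and the order $\log(1/\varepsilon)$ are also necessary. A local version holds for all $C^2$ systems with controllable linearization. The results are applied to helicopter attitude tracking.

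## 1. Introduction

A disturbance observer should converge quickly and deliver a smooth estimate. Wang, Li, Yu and He [1] pursue both goals for a laboratory helicopter. Their adaptive smooth disturbance observer (ASDO) uses the powers $(m-1)/m$ and $(m-2)/m$ of the output error, with $m>2$. It recovers a constant disturbance in finite time, and its simulated output is smoother than that of a sliding mode observer. Its gain at the origin is nevertheless infinite for every $m$. In the controller of [1] the fractional power of the virtual control is smoothed to avoid a singularity, and only convergence to a neighborhood is obtained. Two questions follow. How smooth can an exactly convergent design be? Can it be free of chattering?

The standard finite-time and fixed-time designs use Hölder terms near the origin [2–4]. Such terms oscillate under actuator dynamics [5] and lose asymptotic stability under explicit Euler discretization [6]. The same terms are used to upgrade a given linear controller to a finite-time one [7]. Prescribed-time designs are linear, but their gains diverge at a preset instant [8], with severe consequences under noise [9]. Exact convergence with bounded gains is possible with delay lines [10, 11] or state jumps [12]. We know of no earlier design that achieves it with a continuous, time-invariant, finite-dimensional differential equation of finite gain.

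On the side of lower bounds, Osgood's uniqueness theorem [13] rules out finite-time arrival for vector fields that are too close to Lipschitz. The Osgood integral has recently been used to bound arrival times within a modulus class [14]. This does not tell us whether the bound can be reached for a given plant of order $n$ through a single input or output. The usual high-gain construction spends a gain $\ell^n$ to obtain a decay rate $\ell$, and the low-power observer of [15] spends $\ell^2$. Reaching the Osgood bound calls for a gain proportional to the rate.

For the systems of Section 2.1, the contributions are as follows.

1. **Fixed-time convergence with finite gain.** A correction of arbitrarily small gain, with one state, makes a given linear design exact after a fixed time in the unperturbed case (Theorem 1).
2. **No chattering.** The input–output gains stay close to those of the linear design. Small delays and Euler steps produce neither a limit cycle nor a residual error, although convergence is then only claimed to be exponential (Theorem 2).
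3. **The sharp smoothness threshold.** A concave modulus $\omega$ permits finite-time exactness from all initial states if and only if $\int_0^1dr/\omega<\infty$. The number of added states and the order of the settling time are optimal (Theorem 3).

Several ingredients have precedents. Shrinking time intervals with growing gains appear in [16]. Our added state resembles a norm observer [17] and the zoom variable of [18]. Alternating stable and unstable gains is an idea from Brockett's problem on periodic stabilization [19]. The new points are Lemma 1, which obtains a decay rate proportional to the gain, and the use of a single state as both amplitude scale and clock.

Section 2 states the problem and proves two lemmas. Section 3 contains the design and its analysis, Section 4 treats the helicopter, and Section 5 concludes.

*Notations.* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. $A$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and $n\ge2$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the system class, the linear design and $\omega$, and never on $\varepsilon$ or the initial state.

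## 2. Problem Formulation and Preliminaries

### 2.1 The error dynamics

Both design problems lead to

$$\dot z=F(t)z-Bv+w,\qquad s=Cz+\nu. \tag{1}$$

Here $z\in\mathbb R^n$ is the error and $v$ is the injection or feedback. The disturbance $w$ and the noise $\nu$ are measurable and locally bounded. $F(\cdot)$ is an unknown measurable function with values in a bounded set $\mathcal F$. Three classes are considered.

**(O) Triangular observers.** The plant is $\dot x=Ax+\psi(t,x)$, with measurement $y=x_1+\nu$. Each $\psi_i$ is continuous, depends only on $t,x_1,\dots,x_i$, and is $\Lambda$-Lipschitz in each state variable. The observer is

$$\dot{\hat x}=A\hat x+\psi(t,y,\hat x_2,\dots,\hat x_n)+v.$$

Then $z=x-\hat x$ satisfies (1) with $B=I$ and $C=(1,0,\dots,0)$. The set $\mathcal F$ consists of the matrices $A+\Delta$, where $\Delta$ is lower triangular with entries bounded by $\Lambda$ and has zero first column. Noise contributes at most $\sqrt n\Lambda|\nu|$ to $w$.

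**(C) Strict-feedback tracking.** The plant is $\dot x=Ax+\psi(t,x)+Bu$, with $\psi$ as above and $B=(0,\dots,0,1)^T$. Given a reference solution $(x^r,u^r)$, put $u=u^r+\psi_n(t,x^r)-\psi_n(t,x)-v$. Then $z=x-x^r$ satisfies (1) with $C=I$. Now $\Delta$ has zero last row instead of zero first column.

**(L) Linear systems.** Here $\mathcal F=\{F\}$. Either $B=I$ and $(F,C)$ is observable, or $C=I$ and $(F,B)$ is controllable. Several inputs or outputs are allowed. We scale them so that $\|B\|,\|C\|\le1$.

**Assumption 1.** A constant gain $G_0$ and numbers $M\ge1$, $\lambda>0$ are given such that, for every $F(\cdot)$, the transition matrix of $F(t)-BG_0C$ satisfies

$$\|X(t,t')\|\le Me^{-2\lambda(t-t')},\qquad t\ge t'. \tag{2}$$

In class (L) every stabilizing gain qualifies. In classes (O) and (C) the usual high gain does [20].

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$.

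**Assumption 2.** The modulus $\omega$ is non-Osgood:

$$\int_0^1\frac{dr}{\omega(r)}<\infty. \tag{3}$$

For example, a modulus equal to $r\log^p(1/r)$ near zero satisfies (3) exactly when $p>1$.

The objective is to achieve $z\equiv0$ after a fixed time by a small modification of $v=G_0s$ that has modulus $\omega$.

### 2.2 Lemmas

**Lemma 1.** *In each of the three classes, and for all small $\tau>0$, there is a piecewise constant gain $G$ on $[0,\tau]$ with at most $c$ pieces and with*

$$\|G(t)\|\le c\,\tau^{-1}\log(1/\tau),$$

*such that for every $F(\cdot)$ the transition matrix of $F(t)-BG(t)C$ satisfies $\|X(\tau,0)\|\le c\tau^6$.*

*Proof.* Consider class (O). Let $h>0$ be small and put

$$N=(n+1)\log(1/h),\qquad \mu=Ne^{-N},$$

so that $h^{n+1}\le\mu\le h^n$. Use the time $\vartheta=t/h$ and the variables $\xi_j=h^{j-1}z_j$. Write $\bar\xi=(\xi_2,\dots,\xi_n)^T$, $g_j=h^jG_j$ and $\bar g=(g_2,\dots,g_n)^T$. Since $\Delta$ is lower triangular with zero first column,

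$$\xi_1'=\xi_2-g_1\xi_1,\qquad \bar\xi'=(\bar A+O(h))\bar\xi-\bar g\xi_1.$$

Here $\bar A$, and $\bar C$ below, are the matrices $A$ and $C$ in dimension $n-1$.

One cycle consists of a damping phase, an amplifying phase and a correcting phase:

$$(g_1,\bar g)=\begin{cases}(N,0),&0\le\vartheta<2,\\ (-N,0),&2\le\vartheta<3,\\ (0,\mu\kappa),&3\le\vartheta<4.\end{cases}$$

The vector $\kappa$ will be bounded uniformly in $h$. Put $\zeta=\mu\xi_1$. On $[0,3]$ we have $\bar\xi(\vartheta)=(e^{\bar A\vartheta}+O(h))\bar\xi(0)$, and

$$\zeta(3)=e^{-N}\zeta(0)+N\int_0^3e^{-N|\vartheta-2|}\xi_2(\vartheta)\,d\vartheta.$$

The kernel in this integral has mass at most $2$. On $[3,4]$ we have $\zeta'=\mu\xi_2$ and $\bar\xi'=(\bar A+O(h))\bar\xi-\kappa\zeta$. One cycle therefore acts on $(\zeta,\bar\xi)$ by the matrix $Y+O(h)$, where

$$Y=\begin{pmatrix}0&p_N\\0&e^{4\bar A}-S\kappa p_N\end{pmatrix},\qquad S=\int_0^1e^{\bar A\vartheta}d\vartheta,\qquad p_N=N\int_0^3e^{-N|\vartheta-2|}\bar Ce^{\bar A\vartheta}d\vartheta.$$

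The matrix $S$ is invertible, and $p_N\to2\bar Ce^{2\bar A}$ as $h\to0$. The pair $(e^{4\bar A},\bar Ce^{2\bar A})$ is observable, because a polynomial of degree at most $n-2$ is determined by $n-1$ samples. Ackermann's formula thus gives a uniformly bounded $\kappa$ that makes $e^{4\bar A}-S\kappa p_N$ nilpotent. Then $Y$ is uniformly bounded and $Y^n=0$. Any $n$ consecutive cycles consequently act with norm at most $ch$.

Run $n(n+7)$ cycles, so that $\tau=4n(n+7)h$. The change of variables $z\mapsto(\zeta,\bar\xi)$ has condition number at most $h^{-n-1}$. Hence

$$\|X(\tau,0)\|\le(ch)^{n+7}h^{-n-1}\le c\tau^6.$$

In the original variables $|G_1|\le N/h$, and $|G_j|\le\mu|\kappa|h^{-j}\le c$ for $j\ge2$.

For class (C), let $J$ reverse the order of the coordinates. The operation $K(t)\mapsto JK(\tau-t)^TJ$ exchanges the closed-loop matrices of classes (O) and (C). It replaces $X(\tau,0)$ by $JX(\tau,0)^TJ$, which has the same norm.

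For class (L), Heymann's lemma [21] states that a controllable pair becomes controllable from a single input direction after a constant feedback. A further constant feedback and a change of basis give class (C) with $\Lambda=0$. These operations only change the constants. The observable case is dual. ∎

**Lemma 2.** *There are $\bar\tau\in(0,1/3]$ and $Q\ge1$ with the following property. For every $\tau\le\bar\tau$ there is a $C^\infty$ function $H_\tau$ with compact support in $(0,\tau)$ and with*

$$\|H_\tau\|\le c\,\tau^{-1}\log(1/\tau),\qquad \|H_\tau^{(j)}\|\le c_j\tau^{-jQ-2}\quad(j\ge1).$$

*For every $F(\cdot)$, and every measurable $\Xi$ with $\|\Xi\|\le\tau^Q$, the transition matrix of $F-B(G_0+H_\tau)C+\Xi$ satisfies*

$$\|X(\tau,0)\|\le\tau^4,\qquad \|X(t,t')\|\le\tau^{-Q}\quad(0\le t'\le t\le\tau). \tag{4}$$

*Proof.* For gains bounded by $c\tau^{-1}\log(1/\tau)$ and for $\|\Xi\|\le1$, Gronwall's inequality gives $\|X(t,t')\|\le\tau^{-c'}$ with a fixed $c'$. Let $Q=2c'+8$.

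Take $G$ from Lemma 1. Set $G-G_0$ to zero within distance $2\tau^Q$ of the endpoints, and mollify it at scale $\tau^Q$ to obtain $H_\tau$. The bounds on $H_\tau$ and its derivatives follow. The mollification and $\Xi$ together change the system matrix by at most $c\tau^{Q-2}$ in $L^1$. By Duhamel's formula, $X(\tau,0)$ changes by at most $c\tau^{Q-2-2c'}=c\tau^6$. This gives (4) for small $\tau$. ∎

## 3. Main Results

### 3.1 Observer and controller design

Fix $0<\varepsilon\le\min\{1/2,\lambda/(2M)\}$ and put

$$k(a)=\min\{e^a\omega(e^{-a}),\,a^2\},\qquad a\ge1.$$

By concavity $k$ is nondecreasing, and (3) gives $\int_1^\infty da/k(a)<\infty$. Hence $a/k(a)\le2\int_{a/2}^a dr/k(r)\to0$, so $a\le k(a)\le a^2$ for large $a$.

With a large constant $a_*\ge3$, define

$$a_0=\max\{a_*,2\log(1/\varepsilon)\},\qquad a_{i+1}=a_i+\log a_i,\qquad \rho_i=e^{-a_i},\qquad \tau_i=\frac{\log a_i}{k(a_i)}.$$

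For $i\ge1$ we have $\log a_i\le2\log a_{i-1}$, and so $\tau_i\le2\int_{a_{i-1}}^{a_i}da/k(a)$. Thus $T_0=\sum_i\tau_i$ is finite, and it tends to zero as $a_*\to\infty$.

Write $H_i=H_{\tau_i}$. We choose $a_*$, independently of $\varepsilon$, so that $T_0\le1/\lambda$ and, for all $i$,

$$a_i^{-2}\le\tau_i\le a_i^{-1/2}\le\bar\tau,\qquad \|H_i\|\le c\,k(a_i),\qquad 2\rho_i\|H_i\|\le e^{-a_i/2}\le\varepsilon,\qquad 3\tau_i^{-Q}\rho_i<1. \tag{5}$$

Since $\rho_{i+1}=\rho_i/a_i$, we also have

$$\tau_i^4\rho_i^2\le\rho_{i+1}^2. \tag{6}$$

Next, put

$$t_i=-\sum_{j\ge i}\tau_j,\qquad P=T_0+\lambda^{-1}(2a_0+\log M).$$

Take a $C^\infty$ map $\phi$ with $|\phi(\sigma)|\le|\sigma|$, with $\phi(\sigma)=\sigma$ for $|\sigma|\le1$, and with $\phi(\sigma)=0$ for $|\sigma|\ge2$. Let $\Psi$ be $P$-periodic in $\theta$, with

$$\Psi(\theta,\sigma)=\begin{cases}0,&-P\le\theta\le t_0,\\ \rho_iH_i(\theta-t_i)\,\phi(\sigma/\rho_i),&t_i\le\theta\le t_{i+1}.\end{cases}$$

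We call $[-P,t_0]$ the *waiting phase* and $[t_i,t_{i+1}]$ *block $i$*.

Finally, take a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The design is

$$v=G_0s+b(s,\eta),\qquad \dot\eta=R(s,\eta),\qquad \eta\ge0, \tag{7}$$

where

$$b(s,\eta)=\eta\,\Psi\!\left(-\frac{\log\eta}{\lambda},\frac s\eta\right),\qquad R(s,\eta)=\lambda\left(-\eta+|s|\,\chi\!\left(\frac{\eta}{|s|}\right)\right),$$

with $b(s,0)=0$ and $R(0,\eta)=-\lambda\eta$.

The function $R$ is homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. It satisfies

$$\lambda\max\{-\eta,\ |s|-3\eta\}\le R\le\lambda(|s|-\eta),\qquad R=-\lambda\eta\ \text{ if }|s|\le\eta. \tag{8}$$

In particular, the condition $\eta\ge0$ is preserved. By the first item below, the closed loop is continuous with linear growth, so its solutions exist for all $t\ge0$. All statements apply to every solution.

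### 3.2 Convergence and smoothness analysis

**Theorem 1.** *Consider (1) in class (O), (C) or (L), under Assumptions 1 and 2, with the design (7).*

1. *We have $|b(s,\eta)|\le\varepsilon\eta$. The map $b$ is $C^\infty$ except at $(0,0)$ and at the points $(0,e^{\lambda jP})$, $j\in\mathbb Z$. Moreover,*
$$|b(s,\eta)-b(s',\eta')|\le c\max\{1,\eta\}\,\omega(|s-s'|)+c|\eta-\eta'|.$$
2. *There is $T\le c\log(1/\varepsilon)$ such that, if $w=\nu=0$, then $z(t)=0$ for all $t\ge T$, for every $z(0)$ and every $\eta(0)\ge0$.*
3. *Suppose that $w=\nu=0$, that $\eta(0)>0$, and that $\psi$ and $u^r$, where present, are $C^\infty$. Then $z$, $\eta$ and $v$ are $C^\infty$ functions of time.*

*Proof.* 1) The bound on $b$ follows from (5). Each $H_i$ vanishes near the ends of its block, and $b$ vanishes in block $i$ when $|s|\ge2\rho_i\eta$. This gives the smoothness assertion. Continuity at the remaining points follows from $\rho_i\|H_i\|\to0$ and $|b|\le\varepsilon\eta$.

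In block $i$ we have $k(a_i)\le\omega(\rho_i)/\rho_i$. Since $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing,

$$|b(s,\eta)-b(s',\eta)|\le c\,\frac{\omega(\rho_i)}{\rho_i}\min\{|s-s'|,\eta\rho_i\}\le c\,\eta\,\omega\!\left(\frac{|s-s'|}{\eta}\right)\le c\max\{1,\eta\}\,\omega(|s-s'|).$$

With $\sigma=s/(\eta\rho_i)$, we also have

$$\partial_\eta b=\rho_iH_i\big(\phi(\sigma)-\phi'(\sigma)\sigma\big)-\lambda^{-1}\rho_iH_i'\,\phi(\sigma).$$

This is bounded by $c\,a_i^{c}e^{-a_i}\le c$. Hence $b$ is Lipschitz in $\eta$.

2) *Step 1: $\eta$ acquires the scale of the error.* For $\tau\le\bar\tau$, add and subtract $BH_\tau s$ in the closed loop on $[t-\tau,t]$. Lemma 2 gives

$$|z(t)|\le\tau^4|z(t-\tau)|+c\,\tau^{-Q-2}\int_{t-\tau}^t(|s|+|b|)\,dt'. \tag{9}$$

Gronwall's inequality in backward time gives

$$|z(0)|\le c|z(\tau)|+c\int_0^\tau(|s|+\eta)\,dt,$$

with $c$ independent of $\tau$. For a fixed small $\tau_*$, these two estimates yield

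$$|z(\tau_*)|\le c\int_0^{\tau_*}(|s|+\eta)\,dt.$$

By (8),

$$\eta(t')\le e^{\lambda(t-t')}\eta(t)\quad(t'\le t),\qquad \lambda\int_0^{\tau_*}|s|\,dt\le\eta(\tau_*)+3\lambda\int_0^{\tau_*}\eta\,dt. \tag{10}$$

Therefore $|z(\tau_*)|\le c_*\eta(\tau_*)$ for a constant $c_*\ge1$.

If $\eta(\tau_*)=0$, the whole state is zero at $\tau_*$, and it stays zero because $|(\dot z,\dot\eta)|\le c|(z,\eta)|$. So assume $\eta(\tau_*)>0$.

*Step 2: $\eta$ becomes a clock.* Variation of constants, (2) and (10) give

$$\frac{|z(t)|}{\eta(t)}\le Mc_*e^{-\lambda(t-\tau_*)}+\frac{M\varepsilon}{\lambda}.$$

The right side is at most $1$ for $t\ge T_1=\tau_*+\lambda^{-1}\log(2Mc_*)$. From then on $\dot\eta=-\lambda\eta$ by (8). Thus $\theta=-\lambda^{-1}\log\eta$ increases at unit speed.

*Step 3: one period removes the error.* A waiting phase begins no later than $T_1+P$. During it $b=0$. Let $\eta_0$ be the value of $\eta$ at its end. At that time

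$$|z|\le Me^{-\lambda(P-T_0)}\eta_0=\rho_0^2\eta_0.$$

During the blocks that follow, $\eta\ge\eta_0/3$, because $T_0\le1/\lambda$.

Suppose $|z|\le\rho_i^2\eta_0$ at the start of block $i$. As long as $|s|\le\rho_i\eta$, we have $b=H_is$. Then (4) and (5) give

$$|z|\le\tau_i^{-Q}\rho_i^2\eta_0\le3\tau_i^{-Q}\rho_i^2\eta<\rho_i\eta.$$

So $b=H_is$ holds throughout the block. By (4) and (6), $|z|\le\rho_{i+1}^2\eta_0$ at its end. Induction and continuity give $z=0$ at the end of the period.

In each later period the same argument shows that $z$ solves a homogeneous linear equation on each phase, now with zero initial value. Hence $z\equiv0$ after $T=T_1+2P$, and $T\le c\log(1/\varepsilon)$.

3) The error equation now has the form $\dot z=f(t,z)-Bv$, with $f\in C^\infty$ and $f(t,0)=0$. Also $\eta>0$ at all times. Smoothness can fail only at an instant $t^*$ where $s=0$ and $\theta\in P\mathbb Z$.

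Near such an instant $\theta$ has unit speed, and $b=0$ just after it. Let $z^0$ be the smooth solution with $b\equiv0$ and $z^0(t^*)=z(t^*)$. On block $i$ before $t^*$, as $i\to\infty$,

$$z-z^0=O(a_i^2\rho_i),\qquad t^*-t\ge\tau_{i+1}\ge(2a_i)^{-2}. \tag{11}$$

Suppose $z(t^*)\ne0$. Apply (9) to $z^0$ and let $\tau\to0$. This shows that $Cz^0$ cannot vanish to infinite order at $t^*$. By (11), $|s|$ is then bounded below on block $i$ by a negative power of $a_i$, for large $i$. Thus $|s|>2\rho_i\eta$ there. So $b=0$ near $t^*$, and the solution is smooth.

Suppose $z(t^*)=0$. Then $z^0\equiv0$, and $z=O(a_i^2\rho_i)$ on block $i$. Assume that the derivatives of $z$ up to order $j$ are bounded there by $\rho_i$ times a polynomial in $a_i$. Then the corresponding derivatives of $s/(\eta\rho_i)$ are polynomially bounded, and so are those of $H_i$. Hence $b^{(j)}$ and $z^{(j+1)}$ are again bounded by $\rho_i$ times a polynomial. By induction, all derivatives of $z$ and $b$ tend to zero as $t\uparrow t^*$. Both functions vanish just after $t^*$, so they are $C^\infty$. ∎

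**Remark 1.** Only the error reaches zero in finite time. The state $\eta$ then decays exponentially, which is what allows a finite gain. The design does not use the initial time, so exactness returns within time $T$ after any transient perturbation ends.

**Corollary 1.** *In classes (O) and (C), under Assumption 2, the settling time can be made arbitrarily small by raising the gains.*

*Proof.* Carry out the design for $\Lambda=1$, and write $\Phi(s,\eta)=G_0s+b(s,\eta)$. Let $\ell\ge\max\{1,\Lambda\}$ and $D=\operatorname{diag}(1,\ell,\dots,\ell^{n-1})$. Use

$$\text{(O):}\quad v=\ell D\Phi(s,\eta),\quad \dot\eta=\ell R(s,\eta);\qquad\qquad \text{(C):}\quad v=\ell^n\Phi(D^{-1}s,\eta),\quad \dot\eta=\ell R(D^{-1}s,\eta).$$

In the variable $D^{-1}z$ and the time $\ell t$, this is the loop (1), (7), with the entries of $\Delta$ bounded by $\Lambda/\ell\le1$. The settling time is at most $T/\ell$. ∎

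### 3.3 Robustness analysis

Below, $\|\cdot\|_p$ is the norm of $L^p(0,t)$, for any $t>0$ and $1\le p\le\infty$, and $Z=(z,\eta)$.

**Theorem 2.** *In the setting of Theorem 1, the following hold.*

1. *If $\eta(0)=0$, then $\|b\|_p\le\varepsilon\|s\|_p$ for every input $s$ to (7). In closed loop,*
$$\|z-z^{\rm lin}\|_p\le\frac{M\varepsilon}{\lambda}\big(\|z^{\rm lin}\|_p+\|\nu\|_p\big),$$
*where $z^{\rm lin}$ is the response under $v=G_0s$ with the same $F(\cdot)$, $w$, $\nu$ and $z(0)$.*
2. *For every initial state,*
$$|Z(t)|\le c\,e^{-\lambda t/2}|Z(0)|+c\sup_{0\le t'\le t}e^{-\lambda(t-t')/2}\big(|w(t')|+|\nu(t')|\big).$$
3. *There is $\bar h>0$, independent of $\varepsilon$ and $\omega$, such that for $w=\nu=0$ the state $Z$ converges exponentially to zero from all initial data in each of the following cases:*
   - *$v(t)$ is replaced by $v(t-h(t))$, with $h$ measurable and $0\le h(t)\le\bar h$;*
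   - *the loop (1), (7) is integrated by the explicit Euler method with steps at most $\bar h$.*

*Proof.* 1) By (8), $\eta$ is bounded by the convolution of $|s|$ with $\lambda e^{-\lambda t}$. Young's inequality gives $\|b\|_p\le\varepsilon\|s\|_p$. By (2),

$$\|z-z^{\rm lin}\|_p\le\frac{M\varepsilon}{2\lambda}\big(\|z-z^{\rm lin}\|_p+\|z^{\rm lin}\|_p+\|\nu\|_p\big).$$

The claim follows because $M\varepsilon/(2\lambda)\le1/4$.

2) Consider any absolutely continuous pair $(z,\eta)$, with $\eta\ge0$, that satisfies

$$|\dot z-(F-BG_0C)z|\le\varepsilon\eta+\delta,\qquad \dot\eta\le\lambda(|z|-\eta)+\delta \tag{12}$$

for some function $\delta\ge0$. Write $[g]=\sup_{0\le t'\le t}e^{\lambda t'/2}|g(t')|$. Variation of constants gives

$$[z]\le M|z(0)|+\frac{2M}{3\lambda}\big(\varepsilon[\eta]+[\delta]\big),\qquad [\eta]\le\eta(0)+2[z]+\frac2\lambda[\delta].$$

The loop gain is $4M\varepsilon/(3\lambda)\le2/3$. Therefore

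$$[Z]\le c\big(|Z(0)|+[\delta]\big). \tag{13}$$

Solutions of the closed loop satisfy (12) with $\delta=c(|w|+|\nu|)$, which proves the claim.

3) For the Euler method, use piecewise linear interpolation and the values of $F$ at the grid points. The condition $\lambda\bar h\le1$ preserves $\eta\ge0$.

In both cases $|\dot Z(t)|\le c\sup_{[t-\bar h,t]}|Z|$. For $t\ge2\bar h$, replacing $Z(t)$ by a value at most $\bar h$ earlier therefore changes it by at most $c\bar h\sup_{[t-2\bar h,t]}|Z|$. Using only $|b|\le\varepsilon\eta$ and (8), we obtain (12) with

$$\delta(t)=c\bar h\sup_{[t-2\bar h,t]}|Z|.$$

Apply (13) with the time origin moved to $2\bar h$. Then

$$[\delta]\le c\bar he^{\lambda\bar h}\Big([Z]+\sup_{[0,2\bar h]}|Z|\Big).$$

For small $\bar h$ the term in $[Z]$ can be absorbed. Hence $|Z(t)|\le c\,e^{-\lambda t/2}\sup_{[0,2\bar h]}|Z|$. ∎

**Remark 2.** The first inequality of Theorem 2 does not involve the plant. Suppose an unmodeled actuator or a large delay leaves the linear loop $L^p$ stable, with gain $\Gamma$ from an input added to $v$ to the signal $s$. By the small-gain theorem, the corrected loop is $L^p$ stable whenever $\varepsilon\Gamma<1$.

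**Corollary 2.** *Let $\dot z=f(z,u)$ be of class $C^2$, with $f(0,0)=0$ and controllable linearization $(F,B)$. Let $F-BG_0$ be Hurwitz and let $\omega$ satisfy (3). For all small $\varepsilon$, the feedback $u=-v$ given by (7) with $s=z$ makes $Z=0$ locally exponentially stable. On a neighborhood of this point, $z$ vanishes after a time independent of the initial state.*

*Proof.* Choose $M$ and $\lambda$ with $\|e^{(F-BG_0)t}\|\le Me^{-3\lambda t}$, and take $\varepsilon\le\min\{1/2,\lambda/(4M)\}$. The nonlinear remainder $w$ satisfies $|w|\le c(|z|+|b|)^2$. Theorem 2(2) and a continuity argument give local exponential stability.

Write $w=\tilde Fz+\tilde Bb$, with $\|\tilde F\|,\|\tilde B\|\le c(|z|+|b|)$. We check the three steps in the proof of Theorem 1(2).

Step 1 follows from (10), since $s=z$ and $|\dot z|\le c(|z|+\eta)$. Near the origin, $F-BG_0+\tilde F$ satisfies (2) and $\|B-\tilde B\|\le2$. So Step 2 and the estimate for the waiting phase hold.

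In block $i$, as long as $|z|\le\rho_i\eta$, the remainder equals $\Xi z$ with $\Xi=\tilde F+\tilde BH_i$. Here $\|\Xi\|\le c\,a_i^4\rho_i\eta$. For small $\eta$ this is at most $a_i^{-2Q}\le\tau_i^Q$ for all $i$. Thus (4) applies and Step 3 holds. ∎

### 3.4 Optimality

Call a continuous map *locally $\omega$-continuous* if, on each compact set, it has modulus a constant times $\omega$ in its variables other than $t$.

**Theorem 3.**

1. *Let $\omega$ be a modulus with $\int_0^1dr/\omega=\infty$. Consider a plant that is continuous in $t$ and locally Lipschitz in its state $x$ and input. Connect it to one of the following devices, with state $\xi$ of any finite dimension:*
   - *an observer $\dot\xi=f_o(t,\xi,Cx)$, $\hat x=g(t,\xi,Cx)$, where $\ker C\ne\{0\}$, $f_o$ is locally $\omega$-continuous, $g$ is continuous, and the plant input is a fixed continuous function;*
   - *a controller $\dot\xi=f_c(t,\xi,x)$, $u=g(t,\xi,x)$, where both maps are locally $\omega$-continuous.*

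   *Then the initial states $(x(0),\xi(0))$ for which eventually $\hat x\equiv x$, respectively $x\equiv x^r$, form a meagre set. In particular, they contain no nonempty open set.*
2. *Let $w=\nu=0$ in (1). Suppose that a design with state $\xi$ satisfies $|v|+|\dot\xi|\le K(|s|+|\xi|)$ for some $K$. Then no nonzero solution $(z,\xi)$ reaches the origin in finite time. In particular, a memoryless design with $|v|\le K|s|$ cannot bring a nonzero error to zero in finite time, even if it is time-varying.*
3. *Let Assumption 1 hold, $w=\nu=0$ and $\varepsilon\le\lambda/(2M)$. Let $v=G_0s+b$, where $b$ is any signal with $\|b\|_\infty\le\varepsilon\|s\|_\infty$ on $[0,T]$. If $z(0)\ne0$ and $z(T)=0$, then*
$$T\ge\frac1\Gamma\log\left(1+\frac{\Gamma}{2M\varepsilon}\right),\qquad \Gamma=\sup_{F\in\mathcal F}\|F-BG_0C\|.$$

*Proof.* 1) Concavity gives $r\le c\,\omega(r)$ on bounded intervals, so the joint vector field is locally $\omega$-continuous. By Osgood's theorem [13], solutions are then unique in both time directions. For each integer $j\ge0$, the map from time $0$ to time $j$ is therefore a homeomorphism between open sets.

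The set $\{(x,\xi):g(j,\xi,Cx)=x\}$ is closed. It has empty interior, because moving $x$ along $\ker C$ destroys the equality. The set $\{(x,\xi):x=x^r(j)\}$ is also closed with empty interior. The preimages of these sets at time $0$ are nowhere dense, and their union over $j$ contains all the initial states in question.

2) We have $|(\dot z,\dot\xi)|\le K'|(z,\xi)|$ for some $K'$. Apply Gronwall's inequality in backward time.

3) By (2), $\|z\|_\infty\le M|z(0)|+\frac14\|z\|_\infty$. Hence $|b|\le2M\varepsilon|z(0)|$. Integrating backward from $z(T)=0$ gives

$$|z(0)|\le\int_0^Te^{\Gamma t}|b|\,dt\le2M\varepsilon|z(0)|\,\frac{e^{\Gamma T}-1}{\Gamma},$$

which is the claim. ∎

**Remark 3.** Theorems 1 and 3 show that (3) is necessary and sufficient, whatever the order of the plant. The requirement of an open set of initial states matters. A smooth observer can be exact if its own state is specially initialized, but it need not recover after that state is perturbed.

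## 4. Application to the Helicopter

The elevation and pitch channels of [1] both have the form $\ddot q=U+d$, where $d$ is the lumped disturbance. In the notation of [1],

$$U=\frac{L_a}{J_\alpha}(u_1\cos\beta-m_eg\cos\alpha)\quad\text{for }q=\alpha,\qquad U=\frac{L_h}{J_\beta}u_2\quad\text{for }q=\beta.$$

As in [1], the state is measured, $\cos\beta\ge\sqrt2/2$, and voltage saturation is not modeled. Thus $U$ can be assigned. Unlike [1], we also use the acceleration of the reference $q_r\in C^2$.

Apply class (O) to the state $(\dot q,d)$, and class (C) to $(q,\dot q)$, both with $n=2$ and $\Lambda=0$. Denote the resulting signals by $(v_1,v_2)$ and $v_c$, and set

$$\dot{\hat p}=U+\hat d+v_1,\qquad \dot{\hat d}=v_2,\qquad U=\ddot q_r-\hat d-v_c.$$

The observer is driven by $\dot q-\hat p$. Including its scale state $\eta_o$, it has three states, as many as the ASDO.

**Corollary 3.** *Under these conditions, for every $T>0$ and every modulus satisfying (3), the observer and controller can be chosen locally $\omega$-continuous and with the following properties.*

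1. *If $d$ is constant on $[t_c,\infty)$, then $\hat d=d$ for $t\ge t_c+T/2$ and $q=q_r$ for $t\ge t_c+T$. If also $\eta_o(t_c)>0$, then $\hat d$ is $C^\infty$ on $[t_c,\infty)$.*
2. *If $|\dot d|\le\delta$, the estimation and tracking errors are ultimately bounded by a constant times $\delta$. The design does not use $\delta$.*

*Proof.* The observer error satisfies (1) with $w=(0,\dot d)^T$, independently of $U$. The tracking error satisfies (1) with $w=(0,d-\hat d)^T$. By Corollary 1, make each settling time at most $T/2$. Applying Theorem 1 to the two systems in turn gives the first claim. Applying Theorem 2(2) in the same way gives the second. ∎

No virtual control is differentiated, so the singularity addressed in [1] does not arise and no command filter is needed.

## 5. Conclusion

For linear and globally Lipschitz triangular systems, fixed-time exactness is compatible with a finite gain, with linear noise bounds, and with exponential convergence under small delays and Euler discretization. One added state suffices and is necessary. A correction of gain $\varepsilon$ needs a time of order $\log(1/\varepsilon)$, and the admissible concave moduli are exactly the non-Osgood ones.

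Exactness has been proved for the unperturbed model, which includes constant disturbances as states. General time-varying disturbances leave an error bounded in proportion to their rate. The constants have not been optimized, and no simulations are reported.

## References

[1] X. Wang, Z. Li, X. Yu, Z. He, Adaptive smooth disturbance observer-based fast finite-time attitude tracking control of a small unmanned helicopter, J. Franklin Inst. (2022); arXiv:2106.13940.

[2] S. P. Bhat, D. S. Bernstein, Geometric homogeneity with applications to finite-time stability, Math. Control Signals Systems 17 (2005).

[3] V. Andrieu, L. Praly, A. Astolfi, Homogeneous approximation, recursive observer design, and output feedback, SIAM J. Control Optim. 47 (2008).

[4] A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012).

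[5] I. Boiko, L. Fridman, Analysis of chattering in continuous sliding-mode controllers, IEEE Trans. Automat. Control 50 (2005).

[6] D. Efimov, A. Polyakov, A. Levant, W. Perruquetti, Realization and discretization of asymptotically stable homogeneous systems, IEEE Trans. Automat. Control 62 (2017).

[7] S. Wang, A. Polyakov, G. Zheng, Generalized homogenization of linear controllers: theory and experiment, Int. J. Robust Nonlinear Control 31 (2021).

[8] J. Holloway, M. Krstic, Prescribed-time observers for linear systems in observer canonical form, IEEE Trans. Automat. Control 64 (2019).

[9] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez, On inherent limitations in robustness and performance for a class of prescribed-time algorithms, Automatica 158 (2023).

[10] R. Engel, G. Kreisselmeier, A continuous-time observer which converges in finite time, IEEE Trans. Automat. Control 47 (2002).

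[11] B. Zhou, W. Michiels, J. Chen, Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback, IEEE Trans. Automat. Control 67 (2022).

[12] T. Raff, F. Allgöwer, An impulsive observer that estimates the exact state of a linear continuous-time system in predetermined finite time, Proc. Mediterranean Conf. Control and Automation (2007).

[13] W. F. Osgood, Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy–Lipschitz'schen Bedingung, Monatsh. Math. Phys. 9 (1898).

[14] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484 (2026).

[15] D. Astolfi, L. Marconi, A high-gain nonlinear observer with limited gain power, IEEE Trans. Automat. Control 60 (2015).

[16] J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, Arch. Ration. Mech. Anal. 225 (2017).

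[17] M. Krichman, E. D. Sontag, Y. Wang, Input-output-to-state stability, SIAM J. Control Optim. 39 (2001).

[18] R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Trans. Automat. Control 45 (2000).

[19] G. A. Leonov, The Brockett problem in the theory of stability of linear differential equations, St. Petersburg Math. J. 13 (2002).

[20] J.-P. Gauthier, H. Hammouri, S. Othman, A simple observer for nonlinear systems: applications to bioreactors, IEEE Trans. Automat. Control 37 (1992).

[21] M. Heymann, Comments on "On pole assignment in multi-input controllable linear systems", IEEE Trans. Automat. Control 13 (1968).
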